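# Sharp Basins of Attraction for Alternating Phase Methods with Generative Priors in Gaussian Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating phase gradient descent (APGD) and its projected version (APPGD) are local methods for recovering a signal in the range of a ReLU generator from the magnitudes of Gaussian measurements. We determine how close to the signal they must start, in the worst case over generators, for real signals, noiseless data and exact inner solves. With real measurements, the critical relative distance for APGD and unit-step APPGD is exactly $0.6974\ldots$. For generators without biases it is $0.7390\ldots$, the solution of $\delta=\cos\delta$. With $m$ measurements the first radius shrinks by order $\sqrt{kd\log n/m}$, for latent dimension $k$, depth $d\ge3$ and width $n$, when $kd\le n^{1/10}$ and $kd\log n\lesssim m\le n$.

With complex measurements, the radius of APGD, and of APPGD with any step size at most one, is zero however large $m$ is. Step sizes strictly between $1$ and $3/2$ restore a basin, whose exact angular radius we find for generators without biases. The effect also appears on wide random generators of large depth $d$. Given $\Omega(kd^5\log n)$ complex measurements, the unit step can need $\Omega(d^3)$ iterations to halve the error, while step size $4/3$ needs at most three.

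## 1. Introduction

### 1.1 Motivation

An optical detector records the magnitude of a field and discards its phase. The resulting inverse problem is to find $x^*\in\mathbb R^n$ from
$$y=|Ax^*|.\tag{1}$$
We take $A$ to be $m\times n$, with independent centered Gaussian entries and $\mathbb E|A_{ij}|^2=1/m$. The entries are either real or circularly symmetric complex. To allow $m<n$, we assume that $x^*$ lies in the range $\mathcal M=G(\mathbb R^k)$ of a ReLU network of depth $d$.

Hyder, Shah, Hegde and Asif [1] proposed two methods for this problem. Both read the missing phases from the current estimate. APGD then solves a least squares problem over $\mathcal M$. APPGD takes a gradient step of size $\eta$ and projects onto $\mathcal M$.

Theorem 1 of [1] asserts that APPGD converges linearly from $O(kd\log n)$ real measurements if it starts within relative distance $\delta_0$ of $x^*$. As printed, it allows any $\delta_0<1$. Its key lemma is stated without proof, and later work reads $\delta_0$ as a small constant [2]. The theorem does not specify $\eta$; the experiments use $\eta=0.9$.

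A good start is hard to compute, so it matters how large $\delta_0$ can be. Optical measurements are complex, so it also matters whether the guarantee survives when signs become phases.

### 1.2 Our contributions

We prove matching convergence theorems and counterexamples for noiseless data and exact inner solves. The table gives the worst case over generators, with $m$ a sufficiently large multiple of $kd\log n$.

| | Real $A$ | Complex $A$ |
|---|---|---|
| Steps $\eta\in(0,2)\setminus\{3/2\}$ with a positive radius | $1/2<\eta<3/2$ | $1<\eta<3/2$ |
| Radius for APGD and for $\eta=1$ | $0.6974\ldots$ | $0$ |
| The same, without biases | $0.7390\ldots$ | $0$ |
| Angular radius without biases, $\eta=0.9$ | $\approx42.9^\circ$ | $0$ |
| Angular radius without biases, $\eta=1.3$ | not determined | $\approx30.0^\circ$ |

The angular radii refer to starts of bounded norm (Theorem 3). Thus the theorem of [1] cannot hold for every $\delta_0<1$. At the step size used there, its complex version fails for every $\delta_0>0$.

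We also find the cost of approaching the radius $0.6974\ldots$. Getting within $\gamma$ of it takes order $\gamma^{-2}kd\log n$ measurements, when $d\ge3$, $kd\le n^{1/10}$ and $m\le n$ (Theorem 2). Finally, Theorem 4 shows that short steps with complex measurements also cause a slowdown on the standard random generator.

### 1.3 Prior work

Generative priors were introduced to compressed sensing in [3], combined with projected gradient descent in [4], and analyzed for phase retrieval with random weights in [5]. Without a prior, alternating minimization converges locally for complex Gaussian measurements [6, 7]. Our examples show that a non-convex prior can destroy this property. Stagnation of such methods has long been observed in optics [8].

The closest positive result is due to Soltanolkotabi [9]. He proved local convergence of the unit-step projected iteration for real measurements and general non-convex constraints, with radius $1/15$. Liu, Wang and Liu [10] obtain radius $1/5$ for a related iteration. They also show that a projected power method needs only a constant positive correlation with the signal, so our barriers belong to the algorithms of [1] and not to the problem. Information-theoretic lower bounds such as [11] concern noisy data and do not address basins.

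We use several known ideas. The factor two lost in a non-convex projection appears in [12], and its effect on step sizes for thresholding is studied in [13]. The expected phase update for real data is well known; see [14], which treats the problem without a prior. Lemma 1 is a covering argument of a familiar kind; see [9, 15] for related uniform estimates.

## 2. Algorithm

A *generator* consists of $d$ ReLU layers of width at most $n$, followed by an affine map into $\mathbb R^n$. Its latent dimension is $k\le n$. Put
$$K=kd\ln(en/k).$$
Each layer cuts a linear region into at most $(en/k)^k$ parts [3]. Hence $\mathcal M$ is a union of at most $e^K$ polyhedra of dimension at most $k$. Without biases, $\mathcal M$ is a cone. Bounds on the weight matrices impose no restriction, because rescaling the latent variable and the biases restores the same range.

The signal $x^*\in\mathcal M$ is fixed before $A$ is drawn, and we scale it to have norm one. For $x\ne0$ we write
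$$x=ru,\qquad \|u\|=1,\qquad \theta=\angle(x,x^*),\qquad h=x-x^*.$$
Primes denote the next iterate. Starts lie in $\mathcal M$, and ties are broken arbitrarily. The positive constants $c,C$ may change from line to line.

### 2.1 Phase update

The phase estimate is $p=\operatorname{ph}(Ax)$. Here $\operatorname{ph}(\zeta)=\zeta/|\zeta|$ entrywise, and $\operatorname{ph}(0)=1$.

Let $F(\theta)=f(\cos\theta)=\mathbb E\langle y,|Au|\rangle$. The classical formulas for this moment [16] are
$$f(\tau)=\tfrac2\pi\,{}_2F_1(-\tfrac12,-\tfrac12;\tfrac12;\tau^2)\ \text{ (real)},\qquad f(\tau)=\tfrac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;\tau^2)\ \text{ (complex)}.$$
Differentiating $\mathbb E\langle y,|Ax|\rangle=rf(\cos\theta)$ in $x$ gives
$$T(x):=\mathbb E\operatorname{Re}A^{\mathsf H}(p\odot y)=\alpha x^*+\beta u,\qquad \alpha=f'(\cos\theta),\quad \beta=F-\alpha\cos\theta .\tag{2}$$
In the real case, $\alpha=1-2\theta/\pi$ and $\beta=(2/\pi)\sin\theta$. In the complex case, $\beta=\frac12\int_0^{\pi/2}(1-\cos^2\theta\sin^2t)^{1/2}dt$. The values at $\theta=0$ are therefore
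$$\alpha_0=1\ \text{ (real)},\qquad \alpha_0=\tfrac12\ \text{ (complex)},\qquad \beta_0=1-\alpha_0.$$

In both cases $f$ is an even power series with nonnegative coefficients, and $f(1)=1$. Also $F\ge|\mathbb E\langle Ax^*,Au\rangle|$. So for $\theta\le\pi/2$,
$$0\le\alpha\le\alpha_0\cos\theta,\qquad \beta\ge\beta_0,\qquad \cos\theta\le F\le\alpha+\beta\le1.\tag{3}$$
Since $\beta=\beta_0+O(\theta)$, it follows that
$$T(x)-x^*=\beta_0(u-x^*)+O(\theta^2).\tag{4}$$

### 2.2 Gradient descent update

APPGD forms $w=x+\eta\operatorname{Re}A^{\mathsf H}(p\odot y-Ax)$. We assume $0<\eta<2$ throughout. The mean of $w$ is
$$\bar w=(1-\eta)x+\eta T(x)=\lambda x^*+\mu u,\qquad \lambda=\eta\alpha,\quad \mu=(1-\eta)r+\eta\beta .$$
For $\theta<\pi/2$, define the radial offset $X$ and the critical step $\eta_c$ by
$$X=r-F(\theta),\qquad \eta_c(\theta)=\frac{F(\theta)}{(1+\cos\theta)\,\alpha(\theta)}.$$
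Substitution gives
$$\langle\bar w,u\rangle=F+(1-\eta)X,\qquad \lambda-\mu=F\cdot(\eta/\eta_c-1)-(1-\eta)X.\tag{5}$$

The function $\eta_c$ increases strictly from $1/(2\alpha_0)$ to $\infty$. Indeed, $\tau f''\ge f'$ and $\tau f'\le f$, so $(1+\tau)f'/f$ has logarithmic derivative at least $1/(1+\tau)$. Let $\Theta(\eta)$ be the inverse of $\eta_c$, and put $\Theta(\eta)=0$ for $\eta\le1/(2\alpha_0)$.

### 2.3 Projection step

The next iterate is
$$x'\in\arg\min_{s\in\mathcal M}\|s-w\|\ \text{ (APPGD)},\qquad x'\in\arg\min_{s\in\mathcal M}\|As-p\odot y\|\ \text{ (APGD)}.$$
For APGD we define $\bar w$ with $\eta=1$. **Every statement below that includes $\eta=1$ also covers APGD.**

Call $A$ *$\epsilon$-accurate* if every step from a nonzero $x\in\mathcal M$ satisfies, for every competitor $s\in\mathcal M$,
$$\|x'-\bar w\|^2\le\|s-\bar w\|^2+\epsilon\Delta\|x'-s\|,\qquad \Delta=\|h\|+\|s-x^*\|.\tag{6}$$
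By Lemma 1 below, this holds with probability $1-e^{-c\epsilon^2m}$ once $m\ge C\epsilon^{-2}(K+k\ln(1/\epsilon))$.

We need two consequences. Since $\|x'-s\|\le\|x'-\bar w\|+\|s-\bar w\|$,
$$\|x'-\bar w\|\le\|s-\bar w\|+\epsilon\Delta.\tag{7}$$
If $\mathcal M$ is a cone, $r\le2$, $x'\neq0$ and $\langle\bar w,u'\rangle\ge0$, then $s=\langle\bar w,u'\rangle u'$ in (6) gives
$$r'=\langle\bar w,u'\rangle+O(\epsilon).\tag{8}$$

### 2.4 Analysis

The mechanism is visible in (2). With real measurements, $T(x)$ is much nearer to $x^*$ than to $u$ when $\theta$ is small. With complex measurements, $\alpha<1/2\le\beta$ for every acute $\theta>0$. A unit step then covers less than half of the angle to the signal, and the projection can undo it.

We say that a run *stalls* if it stays bounded away from $\pm x^*$. "With high probability" means with probability at least $1-e^{-cm}$, where $c$ depends on the same parameters as $C$. The positive statements hold for every generator and signal, simultaneously for all the starts described. We prove them here, and prove the negative statements in Section 3.

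**Theorem 1 (step sizes).** *Put $\rho_\eta=2\max\{|1-\eta|,|1-\alpha_0\eta|\}$.*

*(a) Let $1/(2\alpha_0)<\eta<3/2$ and $\rho_\eta<\rho<1$. There are $\delta_1,C>0$, depending only on $\rho-\rho_\eta$, with the following property. If $m\ge CK$, then with high probability every start within $\delta_1$ of $x^*$ gives $\|x_{t+1}-x^*\|\le\rho\|x_t-x^*\|$ for all $t$.*

*(b) Let $\eta\le1/(2\alpha_0)$ or $3/2<\eta<2$, and let $\delta>0$. There are a generator with $k=d=1$, a signal and a start within $\delta$ of it, such that for every $m\ge C(\eta,\delta)K$ the run stalls with high probability.*

**Proof of (a).** Split $h=h_\parallel+h_\perp$ along and across $x^*$. By (4),
$$\bar w-x^*=(1-\eta)h_\parallel+(1-\alpha_0\eta)h_\perp+O(\|h\|^2).$$
Taking $s=x^*$ in (7) gives
$$\|h'\|\le2\|\bar w-x^*\|+\epsilon\|h\|\le(\rho_\eta+O(\|h\|)+\epsilon)\|h\|.$$
Choose $\delta_1$ and $\epsilon$ to be small multiples of $\rho-\rho_\eta$. ∎

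Let $\theta_*=0.77177\ldots$ be the root in $(0,\pi/4)$ of
$$\pi(\pi/4-\theta)=(1-\theta\cot\theta)^2,$$
and let $\delta_*=\sin\theta_*=0.6974\ldots$.

**Theorem 2 (exact radius).** *Let $A$ be real and $\eta=1$.*

*(a) Let $0<\gamma<1/2$ and $m\ge C\gamma^{-2}(K+k\ln(1/\gamma))$. With probability at least $1-e^{-c\gamma^2m}$, every start within $\delta_*-\gamma$ of $x^*$ gives $\|x_t-x^*\|\le2^{t_0-t}$ for all $t\ge t_0=\lceil C\ln(1/\gamma)\rceil$.*

*(b) Let $\delta>\delta_*$. There are a generator with $k=d=1$, a signal and a start within $\delta$ of it, such that for every $m\ge C(\delta)K$ the run stalls with high probability.*

*(c) Let $d\ge3$, $kd\le n^{1/10}$, $m\ge CK$ and $n\to\infty$. There are a generator and a signal such that, with probability tending to one, some start within $\delta_*-c\sqrt{K/m}$ of the signal stalls at distance more than $1/2$ from $\pm x^*$. This start may depend on $A$.*

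The constants in (a) and (c) are absolute. If $m\le n$ and $\gamma\ge\sqrt{K/m}$, then $k\ln(1/\gamma)\le K$. So (a) and (c) match up to a constant factor in the gap $\gamma$.

**Proof of (a).** Here $\bar w=T(x)$. Its distances to the ray through $u$ and to $x^*$ are, respectively,
$$a=\tfrac2\pi\sin\theta\,(\tfrac\pi2-\theta),\qquad b=\tfrac2\pi\sin\theta\,\sqrt{\theta^2+(1-\theta\cot\theta)^2}.\tag{9}$$
The square root increases with $\theta$, and $a=b$ at $\theta_*$. Hence $a<b$ on $(\theta_*,\pi/2)$, and
$$a-b\ge\tfrac2\pi(\theta_*-\theta)\sin\theta\qquad(\theta\le\theta_*).$$
Take $\delta_1\le1$ from Theorem 1 with $\rho=1/2$. Put $c_1=\frac2\pi\sin(\delta_1/4)$, and let $\epsilon\le c_1\gamma/4$ be a small multiple of $\gamma$.

Suppose that $\theta\le\theta_*-\gamma$ and $\|h\|\le2$, which is true at the start. By (7),
$$\|x'-T\|\le b+2\epsilon,\qquad \|h'\|\le2b+2\epsilon\le2\sin\theta+2\epsilon\le2.$$
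If $\theta\le\delta_1/4$, then $\|h'\|\le\delta_1$ and Theorem 1 takes over.

Otherwise $b+2\epsilon\le a-c_1(\theta_*-\theta)/2$. The vector $T$ lies between $x^*$ and $u$, at angle $\arcsin(a/\|T\|)$ from $u$. Thus $x'\ne0$ and
$$\theta'\le\theta-\arcsin\frac a{\|T\|}+\arcsin\frac{b+2\epsilon}{\|T\|}\le\theta-\frac{c_1}2(\theta_*-\theta),$$
using $\|T\|\le1$ and $\arcsin'\ge1$. So $\theta_*-\theta$ grows geometrically, and the first case occurs within $O(\ln(1/\gamma))$ steps. ∎

For a cone, the natural measure of a start is its angle. In that measure we obtain the exact basin over an interval of step sizes, for both kinds of measurement.

**Theorem 3 (no biases).** *Let $\eta\le1$ if $A$ is real, and $\eta<3/2$ if $A$ is complex. Put $\bar r=2$ if $\eta\le1$, and $\bar r=3/2$ otherwise.*

*(a) Let $G$ have no biases, $0<\gamma<\Theta(\eta)$ and $m\ge C(\eta,\gamma)K$. With high probability, the run converges linearly to $x^*$ from every nonzero start of norm at most $\bar r$ and angle at most $\Theta(\eta)-\gamma$.*

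*(b) Let $\Theta(\eta)<\theta<\pi/2$, and let the unit vector $u$ make angle $\theta$ with $x^*$. There is a generator with two neurons and no biases such that, for $m\ge C(\eta,\theta)K$, with high probability the run from $F(\theta)u$ stays on the ray through $u$ forever. If $\eta=1$, the same holds from $(\cos\theta)u$.*

For real $A$ and $\eta=1$, the critical distance is therefore $\delta=\sin\Theta(1)$. The equation $\eta_c(\theta)=1$ reads $\sin\theta=\pi/2-\theta$. Hence $\delta=\cos\delta$, and $\delta=0.7390\ldots$.

**Proof of (a).** Constants may depend on $\eta$ and $\gamma$. Since $\Theta(\eta)>0$, we have $|1-\eta|<1/2$, and Theorem 1(a) supplies a radius $\delta_1$.

Suppose that $0<r\le\bar r$ and $\theta\le\Theta(\eta)-\gamma/2$. Then $\lambda\ge c$ and $\mu\ge0$. For $\eta>1$ the latter follows from $\beta\ge1/2$, which gives $\mu\ge3/2-\eta$. By (3),
$$c\le\|\bar w\|\le\lambda+\mu\le\eta+(1-\eta)r\le\bar r-c.$$

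Let $\phi=\angle(\bar w,x^*)\in[0,\theta]$ and $\psi=\angle(x',\bar w)$. Apply (7) to the projections of $\bar w$ onto the rays through $x^*$ and $u$. For small $\epsilon$ we get $x'\ne0$ and
$$\psi\le\min\{\phi,\theta-\phi\}+O(\epsilon).$$
Together with $\theta'\le\phi+\psi$, this gives
$$\theta-\theta'\ge(\theta-2\phi)_+-O(\epsilon),\qquad |\psi-(\theta-\phi)|\le\theta-\theta'+O(\epsilon).\tag{10}$$

By (8), $r'=\|\bar w\|\cos\psi+O(\epsilon)\le\bar r$. By (5), $\|\bar w\|\cos(\theta-\phi)=F+(1-\eta)X$. Since $F$ is $1$-Lipschitz and $\|\bar w\|\le2$,
$$|X'|\le\tfrac12|X|+3(\theta-\theta')+O(\epsilon).$$
The potential $V=|X|+4\theta$ therefore obeys
$$V'\le V-\tfrac12|X|-(\theta-2\phi)_++O(\epsilon).\tag{11}$$

We claim that $\frac12|X|+(\theta-2\phi)_+\ge c$ whenever $V\ge\delta_1$. This is clear unless $|X|$ is below a small constant. In that case $\theta\ge\delta_1/8$, and (5) gives $\lambda-\mu\ge c$. The claim then follows from
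$$\tan\Big(\frac\theta2-\phi\Big)=\frac{\lambda-\mu}{\lambda+\mu}\tan\frac\theta2 .$$

By (11), $V<\delta_1$ after a number of steps that is bounded independently of small $\epsilon$. By (10), we can choose $\epsilon$ so that the angle grows by less than $\gamma/2$ in that time, which preserves our supposition. Finally $\|h\|\le|X|+2\theta\le V$, so Theorem 1(a) applies. ∎

It remains to justify (6).

**Lemma 1.** *Let $0<\epsilon<1/2$ and $m\ge C\epsilon^{-2}(K+k\ln(1/\epsilon))$. Then $A$, real or complex, is $\epsilon$-accurate with probability at least $1-e^{-c\epsilon^2m}$. The constants are absolute.*

**Proof.** It suffices to prove (6) with $O(\epsilon)$ in place of $\epsilon$, for small $\epsilon$. On $\mathbb C^m$ we use the real part of the inner product.

Any three points of $\mathcal M$ lie, together with $x^*$, in one of at most $e^{3K}$ fixed subspaces $E$ of dimension at most $3k+4$. Fix an $\epsilon^7$-net of the unit sphere of each $E$. The assumption on $m$ permits a union bound, over pairs of net points, of events of probability $2e^{-c\epsilon^2m}$.

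Let $C_0$ be a large absolute constant. Use the standard singular value bounds for Gaussian matrices [17], with a further union bound over row sets $S$. For all $v,v'\in E$ and $|S|\le C_0\epsilon^2m$, they give
$$|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\epsilon\|v\|\|v'\|,\qquad \|(Av)_S\|^2\le O(\epsilon^2\ln\tfrac1\epsilon)\|v\|^2\le O(\epsilon)\|v\|^2.\tag{12}$$

Let $e(x)=\operatorname{ph}(Ax)\odot y-Ax^*$ be the phase noise. The inequality $|\operatorname{ph}\zeta-\operatorname{ph}\zeta'|\le2|\zeta-\zeta'|/|\zeta'|$ gives
$$|e_i(x)|\le2|(A(x-x^*))_i|.\tag{13}$$
We claim that for all unit $u,v\in E$, with $\ell=\|u-x^*\|$,
$$|\langle Av,e(u)\rangle-\langle v,T(u)-x^*\rangle|=O(\epsilon\ell).\tag{14}$$

*Case $\ell\ge\epsilon^4$.* Let $u_0$ be the net point nearest to $u$. By (13) and Bernstein's inequality, (14) holds at $u_0$ for all net points $v$. By linearity it holds at $u_0$ for all unit $v\in E$.

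Let $S=\{i:|(Au_0)_i|<\epsilon^2y_i\}$. A row belongs to $S$ with probability $O(\epsilon^2)$, so $|S|\le C_0\epsilon^2m$ by Chernoff's bound. Off $S$,
$$|e_i(u)-e_i(u_0)|\le2\epsilon^{-2}|(A(u-u_0))_i|.$$
These rows contribute $O(\epsilon^5)$ to $\langle Av,e(u)-e(u_0)\rangle$. The rows in $S$ contribute $O(\epsilon\ell)$, by (12), (13) and Cauchy–Schwarz.

Lastly, $T$ is Lipschitz on the sphere. For real $A$ this follows from the explicit form of (2). For complex $A$ it follows from the phase inequality and Hölder's inequality, since $\mathbb E|\zeta|^{-3/2}<\infty$ for a complex Gaussian $\zeta$. This proves (14) in the first case.

*Case $\ell<\epsilon^4$.* Put $\zeta=A(u-x^*)$. Let $S$ contain the rows with $\sqrt m\,y_i<\epsilon^2$ or $\sqrt m\,|\zeta_i|>\ell/\epsilon$. Chernoff's bound and (12) give $|S|\le C_0\epsilon^2m$.

Let $\Pi$ keep the part of each coordinate that is perpendicular to $(Ax^*)_i$ in the complex plane; thus $\Pi=0$ on real data. Off $S$ we have $|\zeta_i|\le\epsilon y_i$, so Taylor expansion gives $e_i(u)=(\Pi\zeta)_i+O(\epsilon|\zeta_i|)$. Bounding the rows in $S$ as before,
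$$\langle Av,e(u)\rangle=\langle Av,\Pi A(u-x^*)\rangle+O(\epsilon\ell).$$
The bilinear form $\langle Av,\Pi Av'\rangle$ has mean $\beta_0\langle v,v'_\perp\rangle$. By Bernstein's inequality on the nets, it is within $O(\epsilon)\|v\|\|v'\|$ of its mean on $E$. Now (4) gives (14).

*Conclusion.* Note that $e(x)=e(u)$ and $\ell\le2\|h\|$. For APPGD, optimality of $x'$ gives
$$\|x'-\bar w\|^2-\|s-\bar w\|^2\le2\langle x'-s,w-\bar w\rangle.$$
By (12) and (14), the right side is $O(\epsilon)\|h\|\|x'-s\|$.

For APGD, optimality gives
$$\big\langle A(x'-s),\,Ah'+A(s-x^*)-2e(x)\big\rangle\le0.$$
By (12) and (14), the left side is within $O(\epsilon)(\Delta+\|h'\|)\|x'-s\|$ of $\|x'-T\|^2-\|s-T\|^2$. Comparison with $x^*$ and (13) give $\|Ah'\|\le2\|e(x)\|\le4\|Ah\|$. Hence $\|h'\|=O(\|h\|)$, and (6) follows. ∎

## 3. Models and Lower Bounds

We now construct the generators for the negative statements, and then turn to random generators. Write $\sigma$ for the ReLU, and assume $n\ge7$. A polygonal path with $j$ vertices is the range of a generator with $k=d=1$ and $j$ neurons. In Sections 3.1–3.3, $v$ is a unit vector orthogonal to $x^*$, and $u=x^*\cos\theta+v\sin\theta$.

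### 3.1 Two rays and a cycle

**Proof of Theorem 3(b).** Take $G(z)=\sigma(z)x^*+\sigma(-z)u$. Since $\eta<\eta_c(\theta)$, (5) gives $\kappa>0$ such that $\mu-\lambda\ge\kappa$ and $\langle\bar w,u\rangle\ge\kappa$ whenever $|X|\le\kappa$. Moreover,
$$\langle\bar w,u\rangle-\langle\bar w,x^*\rangle=(\mu-\lambda)(1-\cos\theta).$$
So $\bar w$ is nearer to the ray through $u$ than to the ray through $x^*$, by a fixed margin.

For small $\epsilon$, (7) places $x'$ on the ray through $u$. Then (8) gives $|X'|\le|1-\eta|\kappa+O(\epsilon)\le\kappa$, and induction applies. If $\eta=1$, then $\bar w$ does not depend on $r$, so we may start at $(\cos\theta)u$. ∎

**Proof of Theorem 1(b).** If $\eta\le1/(2\alpha_0)$, use Theorem 3(b) with small $\theta$.

Let $3/2<\eta<2$, and assume without loss that $\delta\le1/4$. Put $x_\pm=(1\pm\delta)x^*$, and take the path with vertices
$$x_-,\quad 0,\quad x^*+v,\quad x^*,\quad x^*+v,\quad 2x^*,\quad x_+ .$$
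From $x_+$ we have $\bar w=(1-(\eta-1)\delta)x^*$, which is at distance $(2-\eta)\delta$ from $x_-$. The first segment leads directly away from $\bar w$. All other segments are at distance at least $(\eta-1)\delta>(2-\eta)\delta$ from $\bar w$. Hence every $s\in\mathcal M$ satisfies
$$\|s-\bar w\|^2\ge\|x_--\bar w\|^2+c\|s-x_-\|,$$
with $c=c(\eta,\delta)$. For small $\epsilon$, (6) forces $x'=x_-$. By symmetry, $x_-$ is sent to $x_+$. ∎

### 3.2 A trap at the critical radius

**Proof of Theorem 2(b).** Let $\theta$ be near $\theta_*$. Put $x_0=(\cos\theta)u$ and $x^\circ=F(\theta)u$. These points are distinct, and $\|x_0-x^*\|=\sin\theta$. Let $\Gamma_v$ be the path with vertices
$$x^*,\quad 3x^*,\quad 3v,\quad x^\circ,\quad 3v,\quad x_0.$$
Both $x_0$ and $x^\circ$ have $\bar w=T=T(u)$. The ball of radius $a$ about $T$ is tangent to the line $\mathbb Ru$ at $x^\circ$.

We claim that for each $s\in\Gamma_v$ there is $s^\flat\in\{x^*,x^\circ\}$ with
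$$\|s-T\|^2\ge\|s^\flat-T\|^2+c\|s-s^\flat\|,\tag{15}$$
where $c$ is uniform for $\theta$ near $\theta_*$. There are three cases.

- On $[x^*,3x^*]$, take $s^\flat=x^*$ and use $\langle T,x^*\rangle<1$.
- On $[x^\circ,3v]$, take $s^\flat=x^\circ$. The tangent line strictly separates $3v$ from $T$, so this segment leaves the ball transversally.
- The remaining segments miss the closed ball, so $s^\flat=x^\circ$ works by compactness.

Take $\mathcal M=\Gamma_v$. Once $\epsilon$ is below an absolute constant, (6) and (15) show that the successor of $x_0$ or $x^\circ$ belongs to $\{x^*,x^\circ\}$.

Now choose $\theta>\theta_*$ with $\sin\theta\le\delta$. Then $a<b$ in (9), and (7) excludes $x^*$ for small $\epsilon$. Thus $x_t=x^\circ$ for all $t\ge1$. ∎

### 3.3 Many traps just inside the critical radius

For $\theta$ slightly below $\theta_*$, a single trap works only with small probability. We place $e^{cK}$ nearly independent copies in one generator. The construction uses folding by tent maps, as in [18], and the polynomial vectors of DeVore [19].

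**Proof of Theorem 2(c).**

*The directions.* Let $q\in[n^{1/4},2n^{1/4}]$ be prime, and let $L=k(d-2)$. For each polynomial $P$ over $\mathbb Z_q$ of degree less than $L$, let $v_P\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph. These $N=q^L$ unit vectors have pairwise inner products in $[0,L/q]$. Also
$$\ln N\ge cK,\qquad (L/q)\ln N\to0.\tag{16}$$
Let $x^*$ be a further coordinate vector. We build a generator with range $\bigcup_P\Gamma_{v_P}$.

*The generator.* Parametrize $\Gamma_v$ piecewise linearly as $\ell_1(t)x^*+\ell_2(t)v$ for $t\in[0,1]$. Both coefficients lie in $[0,3]$. Set $(\ell_1,\ell_2)=(1,0)$ for $t\le0$.

For $0\le i<q$, let $I_i=[(i+\frac12)/q,(i+1)/q]$. Let $R$ be a tent of height one on each $I_i$, and zero elsewhere. Let $J:\mathbb R\to[0,q-1]$ be continuous and piecewise linear, with $O(q)$ pieces and $J=i$ on $I_i$.

The first $d-2$ layers, of width $O(kq+L)$, compute and retain the $L$ numbers $J(R^{\circ l}(z_j))$, for $0\le l<d-2$ and $j\le k$. List them as $P_0,\dots,P_{L-1}$. These layers also compute
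$$t=\sum_{j\le k}R^{\circ(d-2)}(z_j)-(k-1).$$
Since $R(0)=0$, the inequality $t>0$ forces every $P_l$ to be an integer. Since $R$ maps each $I_i$ onto $[0,1]$, every coefficient string occurs with every $t\in(0,1]$.

For $0\le i<q$, put $S_i=\sum_lP_l\cdot(i^l\bmod q)\in[0,Lq^2]$. Let $B_{ij}$ be the function of $S_i$ that interpolates $\mathbf 1\{S_i\equiv j\bmod q\}$ linearly between integers. Layer $d-1$ computes all the $B_{ij}$, and $\ell_1(t),\ell_2(t)$, with $O(Lq^3)=o(n)$ neurons.

Layer $d$ and the output map return $\ell_1(t)$ along $x^*$, and $q^{-1/2}\sigma(\ell_2(t)+3B_{ij}-3)$ in coordinate $(i,j)$. The output is $\ell_1x^*+\ell_2v_P$ if $t>0$, and $x^*$ otherwise. This is the required range.

*Two possible successors.* Fix $v=v_P$. In a point $\ell_1x^*+\ell_2v$, replace $v$ by another direction $v'$ of the family. The point moves by at most $2\ell_2$. Its squared distance to $T(u)$ increases by
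$$2\ell_2\beta\sin\theta\,(1-\langle v,v'\rangle)\ge c\ell_2.$$
So (15) holds on all of $\mathcal M$, with a smaller $c$. Lemma 1, with an absolute $\epsilon$, shows that on every arm $\Gamma_v$ the successors of $x_0$ and $x^\circ$ lie in $\{x^*,x^\circ\}$.

*One arm.* Let $(g_i,\xi_i)=\sqrt m\,((Ax^*)_i,(Av)_i)$, and write $\zeta=g\cos\theta+\xi\sin\theta$. The squared objective of the step at $x^\circ$, minus that at $x^*$, is an average over rows of
$$Y=(F|\zeta|-|g|)^2-(g-|g|\operatorname{sign}\zeta)^2$$
for APGD. For APPGD at $ru$, with $r\in\{\cos\theta,F\}$, it is an average of
$$Y=F^2-1-2r(F-\cos\theta)-2(F\zeta-g)(|g|\operatorname{sign}\zeta-r\zeta).$$
All three variables have mean $a^2-b^2$. Let $\mathcal E_v$ be the event that all three averages are negative. On $\mathcal E_v$, either method moves from $x_0$ to $x^\circ$ and stays there.

Each $Y$ tends to $+\infty$ as $\xi\to\infty$, uniformly for $|g|\le1$ and $\theta$ near $\theta_*$. So there is an absolute $\xi_0$ for which the bounded function
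$$\chi=\mathbf 1_{|g|\le1}\left(\frac{\mathbf 1_{\xi\in[0,1]}}{\mathbb P(\xi\in[0,1])}-\frac{\mathbf 1_{\xi\in[\xi_0,\xi_0+1]}}{\mathbb P(\xi\in[\xi_0,\xi_0+1])}\right)$$
satisfies $\mathbb E[\chi\mid g]=0$ and $\mathbb E\chi Y\le-1$ for all three $Y$.

Put $\nu=c_2\sqrt{K/m}$ and $\theta=\theta_*-c_3\nu$, with small absolute $c_2,c_3$. By (9), we can arrange $a^2-b^2\le\nu/2$. Tilt the law of each row by the density $1+\nu\chi$. Under the tilted law, each $Y$ has mean at most $-\nu/2$ and bounded variance. The log-likelihood ratio of the whole sample has mean and variance $O(\nu^2m)$.

Since $\nu^2m=c_2^2K\to\infty$, Chebyshev's inequality applies. With tilted probability tending to one, $\mathcal E_v$ holds and the likelihood ratio is at most $N^{1/3}$. The tilt preserves the law of $Ax^*$. Hence, with probability tending to one,
$$\pi_0:=\mathbb P(\mathcal E_v\mid Ax^*)\ge\tfrac12N^{-1/3}.$$

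*Some arm succeeds.* We use the following form of Gaussian hypercontractivity [20]. If $\xi,\xi'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$, then every measurable $B$ satisfies
$$\mathbb P(\xi\in B,\ \xi'\in B)\le\mathbb P(\xi\in B)^{2/(1+\varrho)}.$$
Let $Z$ count the arms on which $\mathcal E_v$ holds. Conditionally on $Ax^*$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{N\pi_0}+\pi_0^{-2L/q}\longrightarrow1$$
by (16). So $Z>0$ with probability tending to one. The corresponding start is at distance $\sin\theta\le\delta_*-c\sqrt{K/m}$ from $x^*$. The point $x^\circ$ is at distance at least $\sin\theta>1/2$ from $\pm x^*$. ∎

### 3.4 Random generators

Our last model is the Gaussian-weight generator of [5], taken with equal widths:
$$G(z)=\sigma(W_d\cdots\sigma(W_1z)).$$
Each $W_l$ has $n$ rows and independent $\mathcal N(0,2/n)$ entries, independent of $A$.

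**Theorem 4.** *Fix $k\ge2$ and $d\ge d_0$, where $d_0$ is an absolute constant. Let $x^*=G(z^*)$ and $x_0=G(z_0)$, for fixed orthogonal unit vectors $z^*,z_0$. The following hold with probability tending to one as $n\to\infty$.*

*(a) Let $m\ge CK$. If $A$ is real and $2/3\le\eta\le4/3$, or $A$ is complex and $\eta=4/3$, then $\|x_t-x^*\|\le(3/4)^t\|x_0-x^*\|$ for all $t$.*

*(b) Let $m\ge Cd^4K$. If $A$ is complex and $1/2\le\eta\le1$, then $\|x_t\pm x^*\|>\frac12\|x_0-x^*\|$ for all $t\le cd^3$.*

**Proof.** Constants are absolute, and $o(1)$ refers to $n\to\infty$.

*Geometry of the range.* For $\phi\in[0,\pi]$, set $\vartheta_0=\phi$ and
$$\cos\vartheta_{l+1}=\cos\vartheta_l+(\sin\vartheta_l-\vartheta_l\cos\vartheta_l)/\pi.$$
This is the arc-cosine kernel recursion [21]. Put $D(\phi)=1-\cos\vartheta_d(\phi)$. The law of large numbers, applied layer by layer, gives
$$\langle G(z),G(z')\rangle=1-D(\angle(z,z'))+o(1)$$
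in probability for unit $z,z'$. The convergence is uniform, because the Lipschitz constant of $G$ is bounded in probability. We rescale by $1+o(1)$ so that $\|x^*\|=1$.

We recall the large-depth asymptotics (compare [5, 22]). Taylor expansion gives $\vartheta_{l+1}^{-1}-\vartheta_l^{-1}=\frac1{3\pi}+O(\vartheta_l)$. By continuity, this difference lies between two positive constants for $\vartheta_l\in(0,\pi]$. Summing gives $\vartheta_l\asymp\min\{\phi,1/l\}$.

Substituting this back gives $\vartheta_l=3\pi/l+O(l^{-2}\ln l)$ for $l\ge2$, uniformly in $\phi\ge\pi/8$. The chain rule gives $D'(\phi)=\sin\phi\prod_{l<d}(1-\vartheta_l/\pi)$. Therefore
$$D(\phi)\asymp\min\{\phi,1/d\}^2\ \text{ on }[0,\pi],\qquad 0\le D'\le Cd^{-3}\ \text{ on }[\pi/8,\pi].\tag{17}$$

*Part (a).* By (17), $\|x_0-x^*\|=O(1/d)$. In the listed cases $\rho_\eta\le2/3$, so Theorem 1(a) applies with $\rho=3/4$.

*Part (b).* Use Lemma 1 with $\epsilon=c_4d^{-2}$, for a small constant $c_4$. Suppose that $|r-1|\le1/d$, and that the latent vector of $x$ makes an angle $\phi\ge\pi/4$ with $z^*$. Let the next latent vector make angle $\phi'$ with $z^*$ and angle $\omega$ with the current one.

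By (17), all directions in $\mathcal M$ are within $O(1/d)$ of each other. So (7) gives $\|h'\|=O(1/d)$. Then (3) and (8) give $r'=(1-\eta)r+\eta+O(d^{-2})$, and hence $|r'-1|\le1/d$.

For large $d$ we have $\lambda\ge1/5$. By (3), $\mu/\lambda\ge1/\cos\theta\ge1+cd^{-2}$. The competitor $s=r'u$ in (6) gives $\langle\bar w,u-u'\rangle\le C\epsilon d^{-1}\|u-u'\|$. Dividing by $\lambda$,
$$(1+cd^{-2})D(\omega)+D(\phi')-D(\phi)\le Cc_4d^{-3}\min\{\omega,1/d\}+o(1).\tag{18}$$

Suppose that $\omega\ge\pi/8$. Since $|\phi-\omega|\le\phi'$, (17) gives
$$D(\omega)+D(\phi')-D(\phi)\ge c\min\{\phi',1/d\}^2-Cd^{-3}\phi'\ge-Cd^{-6}.$$
The left side of (18) is then at least $cd^{-4}-Cd^{-6}$, and the right side is at most $Cc_4d^{-4}+o(1)$. This is impossible for small $c_4$ and large $d$.

Hence $\omega<\pi/8$, and so $\phi'\ge\pi/8$. Now (17) and (18) give
$$c\min\{\omega,1/d\}^2\le Cd^{-3}\omega+o(1),$$
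which forces $\omega\le Cd^{-3}$.

The latent angle starts at $\pi/2$. By induction it remains at least $\pi/4$ for $cd^3$ steps. During that time, the distance from $x_t$ to the line $\mathbb Rx^*$ is $3\pi/d+O(d^{-2}\ln d)$. The same estimate holds for $\|x_0-x^*\|$, which proves (b). ∎

Two cases remain open in the range $0<\eta<2$. We have not decided the endpoint $\eta=3/2$. We have also not found the exact Euclidean radius when $\eta\ne1$ lies in the window of Theorem 1(a).
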